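# Accelerating Quantum Natural Policy Gradient for Rough Policies: The Optimal Rate Is $\epsilon^{-4/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider general parameterized policies with quantum oracle access to a Markov Decision Process (MDP), and ask how much of the quantum speedup is owed to the smoothness constant $B$ of the score function. The $\tilde{\mathcal O}(\epsilon^{-3/2})$ guarantee of Quantum Natural Policy Gradient grows polynomially with $B$. This paper gives an algorithm that depends only on $\log B$ and makes $\tilde{\mathcal O}(\min\{\Lambda^{2/3}\epsilon^{-4/3},\epsilon^{-2}\})$ queries, where $\Lambda$ is the logarithm of the number of state-action pairs. We prove that, among bounds polylogarithmic in $B$, this is optimal in both $\epsilon$ and $\Lambda$. If compatible function approximation is weakened to gradient domination, the optimal rate becomes $\epsilon^{-2}$ and the quantum speedup disappears.

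## 1 Introduction

Global guarantees for policy gradient methods usually rest on three conditions: a bounded and smooth score, a small transferred compatible approximation error, and a non-degenerate Fisher matrix. Under these conditions, classical Natural Policy Gradient (NPG) needs $\tilde{\mathcal O}(\epsilon^{-2})$ samples (Mondal & Aggarwal, 2024). Xu and Aggarwal (2025) reduced this to $\tilde{\mathcal O}(\epsilon^{-3/2})$ quantum queries with their Quantum NPG (QNPG) algorithm.

Both bounds are polynomial in the smoothness constant $B$. For a classical learner this dependence is avoidable. A recorded trajectory can be reweighted to evaluate every nearby policy, so small steps cost computation but no new data. Quantum mean estimation spends its queries on one chosen expectation, and leaves no such record.

This suggests a question: *what is left of the quantum speedup for rough policies, where only a logarithmic dependence on $B$ is affordable?* We answer it up to polylogarithmic factors.

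### 1.1 Challenges and Contributions

The usual NPG analysis treats a parameter step as an approximate multiplicative weights update, and $B$ controls the error of that approximation. We instead apply an exact update to a separate object, an estimate of the optimal occupancy measure. The parameter follows a flow computed from this estimate and from one reusable batch of classical trajectories.

Adding $\beta$ times the empirical gradient to the flow permits a learning rate of order $\beta$. The classical batch then costs $\beta/\epsilon$ queries. The update needs $\Lambda/(\beta\epsilon)$ quantum gradient estimates, each costing $\sqrt{\beta/\epsilon}$. Balancing the two costs gives the exponent $4/3$.

The lower bound has to overcome two obstacles. The learner knows the policy class, so all secrets must be stored in the transitions. Also, the dimension must be polylogarithmic, which rules out the usual chains of hidden orthogonal directions. We hide a chain of $T$ pointers in one transition distribution, so that each takes about $T$ queries to follow. We then build a policy class that satisfies the three conditions and requires reaching the end of the chain.

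### 1.2 Contributions

- We give an algorithm with query complexity $\tilde{\mathcal O}(\min\{\Lambda^{2/3}\epsilon^{-4/3},\epsilon^{-2}\})$. It improves on QNPG in both $\epsilon$ and $B$ (Theorem 1).
- We prove a matching lower bound for every quantum algorithm that outputs a policy parameter (Theorem 2).
- We show that gradient domination alone gives rough policies no polynomial quantum speedup (Corollary 1).

All results concern queries. The algorithm stores a distribution on state-action pairs and integrates a differential equation, so we make no claim of time efficiency. The hard instances have large $B$, and we do not claim that $4/3$ is optimal for constant $B$.

### 1.3 Related Work and Preliminaries

**Quantum Mean Estimation:** Our only quantum subroutine is the following unbiased version of the estimator of Cornelissen et al. (2022). Variance means the trace of the covariance matrix.

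**Lemma 1** (Sidford & Zhang, 2023, Theorem 4). *Given a quantum sampling oracle for a random vector in $\mathbb R^d$ of variance at most $V^2$, and $0<\xi\le V$, the procedure* `QVarianceReduce` *returns an unbiased estimate of the mean with variance at most $\xi^2$. Its expected number of queries is $\mathcal O(V\sqrt d/\xi)$ up to logarithmic factors.*

**Policy Optimization:** The transfer error and the NPG regret analysis are due to Agarwal et al. (2021), building on Even-Dar et al. (2009). Liu et al. (2020) and Ding et al. (2022) developed the Fisher-non-degenerate setting and its link to gradient domination. Cesani et al. (2026) show that $\epsilon^{-2}$ is the optimal classical rate under gradient domination. Zhang et al. (2022) study weakly smooth scores. We borrow trajectory reweighting from Peshkin and Shelton (2002) and Metelli et al. (2018), and the weight update from Freund and Schapire (1997).

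**Quantum Reinforcement Learning:** Tabular algorithms (Wang et al., 2021; Doriguello, 2026) depend polynomially on the number of states. Jerbi et al. (2023) accelerate the estimation of a policy gradient. The closest work is that of Xu and Aggarwal (2025), whose oracles and truncated estimators we use.

**Lower Bounds:** Chain constructions in optimization (Carmon et al., 2020; Garg et al., 2021) use dimension polynomial in $1/\epsilon$. In polylogarithmic dimension, the bound of Sidford and Zhang (2023) is about $1/\epsilon$. Our pointers are planted sums, whose hardness is studied by Belovs and Špalek (2013) and Bouaziz-Ermann (2026). We analyze them with the Fourier viewpoint of Zhandry (2019), which Chung et al. (2021) applied to hash chains. Embedding a verifiable chain in a continuous landscape follows Hubáček and Yogev (2017), and the recursive reuse of registers follows Bennett (1989).

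## 2 Formulation

### 2.1 MDP Formulation

Let $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ be a finite discounted MDP with rewards in $[0,1]$, and put $\Lambda=\max\{1,\log(|\mathcal S||\mathcal A|)\}$. A policy $\pi$ has advantage function $A^\pi$ and normalized discounted state-action occupancy $\nu^\pi$.

We optimize over positive policies $\pi_\theta$, $\theta\in\mathbb R^d$, starting from $\theta_0$. The return of $\pi_\theta$ is $J(\theta)$, and the best return over all policies is $J^*$. For a distribution $\nu$ on $\mathcal S\times\mathcal A$, write
$$\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s),\qquad \psi_\theta(\nu)=\mathbb E_\nu[\psi_\theta],\qquad F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^{\top}].$$

### 2.2 Quantum access to an MDP

The rewards and the policy class are known. The environment is accessed through unitaries satisfying
$$\mathcal U_\rho|0\rangle=\sum_s\sqrt{\rho(s)}\,|s\rangle,\qquad \mathcal U_P|s,a,0\rangle=|s,a\rangle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle .$$
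A query is one use of either unitary or its inverse, possibly controlled. An algorithm must work for all unitaries with these properties. With $\mathcal O(N)$ queries one prepares the superposition of length-$N$ trajectories of $\pi_\theta$ (Xu & Aggarwal, 2025). Measuring it gives a classical trajectory.

Throughout, $\tilde{\mathcal O}$ hides factors polynomial in $d$, $1/(1-\gamma)$, $G$, $1/\mu_F$, $1/\Delta$ and $\log(B/\epsilon)$. The constants $G,B,\mu_F,\Delta$ are defined in Section 4.1, and $C=G/\mu_F$.

## 3 Proposed Algorithm

For a trajectory $\tau$ of length $N$, the truncated estimators are
$$\hat g(\tau|\theta)=\sum_{i<N}\gamma^ir(s_i,a_i)\sum_{j\le i}\psi_\theta(s_j,a_j),\qquad \hat F(\tau|\theta)=(1-\gamma)\sum_{i<N}\gamma^i\psi_\theta(s_i,a_i)\psi_\theta(s_i,a_i)^\top .$$
They estimate $\nabla J(\theta)$ and $F(\theta)$. Summing the omitted tails bounds both biases by $\delta_N=G^2(N+1)\gamma^N/(1-\gamma)^2$, in Euclidean and Frobenius norm respectively.

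At outer iteration $k$ we draw $n_0$ classical trajectories of $\pi_{\theta_k}$. For any $\theta$, set
$$W(\tau|\theta)=\prod_{i<N}\frac{\pi_\theta(a_i|s_i)}{\pi_{\theta_k}(a_i|s_i)} .$$
Let $g_k(\theta)$ be the sample mean of $W\hat g$. Let $F_k(\theta)$ be the sample mean of $W\hat F$, with all eigenvalues below $\mu_F/2$ raised to $\mu_F/2$. We call $(g_k,F_k)$ the *model*.

Given a guess $\nu$ of the optimal occupancy, define
$$X_\nu(\theta)=F_k(\theta)^{-1}\psi_\theta(\nu)+\operatorname{clip}\big(\beta g_k(\theta)\big),\qquad \chi(\theta)=\mathbf 1\big[\beta\|g_k(\theta)\|\le 9C\big],$$
where clip is the projection onto the ball of radius $9C$. Evaluating $X_\nu$ takes no queries.

The field $X_\nu$ is locally Lipschitz and has norm at most $11C$. Hence, up to time $t_0=1/(11CGN)$, its flow from $\theta_k$ stays in the ball $\mathcal B_k$ of radius $1/(GN)$ around $\theta_k$.

> **Algorithm 1: Occupancy-Learning QNPG**
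>
> **Input:** $\theta_0$ and parameters $K,H,N,n_0,\beta,\xi,\eta$.
>
> For $k=0,\dots,K-1$:
> 1. Build the model $(g_k,F_k)$, and let $\nu_0$ be uniform on $\mathcal S\times\mathcal A$.
> 2. For $h=0,\dots,H-1$:
>    - Solve $\dot\phi_h=X_{\nu_h}(\phi_h)$ on $[0,t_0]$ with $\phi_h(0)=\theta_k$.
>    - Draw $t\in[0,t_0]$ with density proportional to $e^t$, and set $\theta=\phi_h(t)$.
>    - Obtain $\tilde g_h$ from `QVarianceReduce` applied to $\hat g(\tau|\theta)$, $\tau\sim\pi_\theta$, with variance $\xi^2$.
>    - Set $\omega_h=\chi(\theta)F_k(\theta)^{-1}\tilde g_h$ and $\nu_{h+1}\propto\nu_h\exp(\eta\langle\omega_h,\psi_\theta\rangle)$.
> 3. Set $\theta_{k+1}=\phi_h(t_0)$ for a uniformly random $h<H$.
>
> **Output:** $\theta_K$.

## 4 Global Convergence Analysis

We first bound the progress made along a flow, and then show that the inner loop learns a good enough occupancy.

### 4.1 Outer Loop Analysis

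Fix $\Delta\in(0,1]$ and let $\Theta=\{\theta:J(\theta)\ge J(\theta_0)-\Delta\}$. Without loss of generality, $G,B\ge1\ge\mu_F$.

**Assumption 1.** For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded in norm by $G$ and is $B$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** There is an optimal policy, with occupancy $\nu^*$, such that for all $\theta\in\Theta$,
$$\mathbb E_{\nu^*}\Big[\Big(\tfrac{1}{1-\gamma}A^{\pi_\theta}-\langle F(\theta)^\dagger\nabla J(\theta),\psi_\theta\rangle\Big)^2\Big]\le\epsilon_{\rm bias}.$$

**Assumption 3.** $F(\theta)\succeq\mu_FI$ for all $\theta\in\Theta$.

Define the excess gap $\mathcal E(\theta)=J^*-\sqrt{\epsilon_{\rm bias}}-J(\theta)$. The performance difference identity $J^*-J(\theta)=\mathbb E_{\nu^*}[A^{\pi_\theta}]/(1-\gamma)$ and Jensen's inequality give
$$\mathcal E(\theta)\le\langle F(\theta)^{-1}\nabla J(\theta),\psi_\theta(\nu^*)\rangle\le C\|\nabla J(\theta)\|\qquad(\theta\in\Theta).\tag{1}$$
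The inequality between the two ends of (1) is *gradient domination*.

These are the assumptions of Xu and Aggarwal (2025), with two changes. First, we omit their factor $1/2$ in Assumption 2, so that Jensen's inequality yields exactly $\sqrt{\epsilon_{\rm bias}}$.

Second, we require Assumptions 2 and 3 only on a level set. Some such restriction is needed for the problem to be nontrivial. Indeed, a minimizer $\theta'$ of $J(\cdot)+\varepsilon\|\cdot-\theta\|$ has $J(\theta')\le J(\theta)$ and $\|\nabla J(\theta')\|\le\varepsilon$. If (1) held everywhere, letting $\varepsilon\to0$ would give $\mathcal E(\theta)\le0$ for every $\theta$.

Call the model *accurate* if $\|g_k-\nabla J\|\le\xi$ and $\|F_k-F\|\le\xi$ throughout $\mathcal B_k\cap\Theta$.

**Lemma 2.** *If $\delta_N\le\xi/2$ and $\xi\le1$, the model is accurate with probability at least $1-p$ for some*
$$n_0=\mathcal O\Big(\frac{dG^4}{(1-\gamma)^4\xi^2}\log\frac{2BGN}{(1-\gamma)\xi p}\Big).$$

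The proof is in Appendix A. This is the only place where the size of $B$ matters.

**Lemma 3.** *Suppose the model is accurate, $\beta\ge2C^2$ and $\beta\xi\le1$. For every $\nu$ and every $\theta\in\mathcal B_k\cap\Theta$, with $g=\nabla J(\theta)$,*
$$\langle g,X_\nu\rangle\ge C\|g\|-4C^2/\beta,\tag{2}$$
$$\mathcal E-\langle g,X_\nu\rangle\le\chi\Big[\langle F_k^{-1}g,\psi_\theta(\nu^*)-\psi_\theta(\nu)\rangle-\frac\beta2\|g\|^2\Big]+2\beta\xi^2 .\tag{3}$$

The proof is in Appendix B. Inequality (2) keeps the iterates in $\Theta$. Inequality (3) charges any lack of progress to a term that is linear in $\nu^*-\nu$.

### 4.2 Inner Loop Analysis

**Lemma 4.** *In the setting of Lemma 3, let $\eta=\beta/(8C^2)$, $\delta_N\le\xi/2$ and $J(\theta_k)>J(\theta_0)-\Delta+4C^2t_0/\beta$. Then $J(\theta_{k+1})\ge J(\theta_k)-4C^2t_0/\beta$. Moreover, conditionally on $\theta_k$ and the model,*
$$\mathbb E[\mathcal E(\theta_{k+1})]\le e^{-t_0}\mathcal E(\theta_k)+(1-e^{-t_0})\Big(\frac{\Lambda}{\eta H}+3\beta\xi^2+4C\delta_N\Big).$$

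The proof (Appendix C) uses the negative term in (3) to cancel the second-order term of the multiplicative weights regret.

### 4.3 Final Result

**Theorem 1.** *Under Assumptions 1–3, for every $\epsilon\in(0,1/2)$, the parameters of Algorithm 1 can be chosen so that*
$$J^*-\mathbb E[J(\theta_K)]\le\sqrt{\epsilon_{\rm bias}}+\epsilon$$
*with $\tilde{\mathcal O}(\min\{\Lambda^{2/3}\epsilon^{-4/3},\epsilon^{-2}\})$ expected queries. The $\epsilon^{-2}$ bound needs only classical samples, Assumption 1 and gradient domination on $\Theta$.*

The parameters and the proof are in Appendix D.

## 5 Lower Bound Analysis

The algorithm's parameters play no role in this section, and some of their letters are reused.

### 5.1 A Hidden Chain

Let $T=2^m$ with $m$ large, $k=6m$ and $\ell=6km$. A *table* $x$ has $T^2$ rows and $k$ columns, and each cell holds a string in $\{\pm1\}^\ell$. Thus $x\in\{\pm1\}^n$ with $n=k\ell T^2$.

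An *address* $a$ selects one cell in each column. We write $x[a]$ for the $k$ selected strings and $\prod x[a]$ for their coordinatewise product. Fix an injection enc from pairs $(t,a)$, $1\le t\le T$, into $\{\pm1\}^\ell$.

Fix $a_1$, and draw $a_2,\dots,a_T$ uniformly subject to no two addresses sharing a cell. Put $a_{T+1}=a_1$. Then draw $x$ uniformly subject to
$$\textstyle\prod x[a_t]=\operatorname{enc}(t,a_{t+1}),\qquad t=1,\dots,T.\tag{4}$$
Call $x$ *good* if no other address has its product in the image of enc. Every other address has a uniformly distributed product, so $x$ is good except with probability $T^{2k}\cdot T^{2k+1}/2^\ell=o(1)$.

**Lemma 5.** *Let $O_x$ be unitaries whose entries are polynomials of degree at most two in $x$. Suppose $\|O_x-O_{x'}\|\le1/T$ whenever $x$ and $x'$ differ only in the cells of one address. Then an algorithm making $T(T-1)$ queries to $O_x$ outputs $a_T$ with probability $o(1)$.*

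The proof is in Appendix E.

### 5.2 Two Aligned Landscapes

Define the *tokens* $u_t=(a_t,x[a_t])\in\{\pm1\}^D$, where $D=2km+k\ell$, and let $u=(u_1,\dots,u_T)$. We need one function to serve as the return and another as the log-likelihood of the optimal actions. By (1), their gradients must be aligned.

**Lemma 6.** *Let $d=(2m+1)D$. There are $L=m^{\mathcal O(1)}$ with $L\ge\max\{100,4d\}$, and smooth functions $f_x,g_u,M$ on $\mathbb R^d$, with the following properties.*

1. *$f_x$ is affine in $x\in[-1,1]^n$, and $g_u$ is affine in $u\in[-1,1]^{TD}$. The function $M$ depends on neither, and $M\ge M(0)=0$.*
2. *$|f_x|,|g_u|,\|\nabla f_x\|,\|\nabla g_u\|\le L$ and $\|\nabla M\|\le L^2$. All second derivatives are bounded by $L^{\mathcal O(m)}$.*

*If $x$ is good and $u$ is its token list, then also:*

3. *$f_x\le3$. Moreover $f_x\le-1$ unless the last $D$ coordinates have sign pattern $u_T$.*
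4. *Every point is either* outer, *meaning $\|\nabla M\|\ge4L$, or* inner, *meaning*
$$M\le L^{-6},\qquad\langle\nabla M,\nabla g_u\rangle\le0,\qquad\langle\nabla f_x,\nabla g_u\rangle\ge L^{-1}\mathbf 1[f_x<1].$$

The proof is in Appendix F. It matters that $g_u$ involves only about $T$ bits while $f_x$ involves about $T^2$. We encode the table in the transitions with bias about $1/T$, and the tokens in the optimal policy with bias about $\sqrt{\Lambda/T}$. The resulting gap $\epsilon$ is the product of these biases, so the cost $T^2$ is about $\Lambda^{2/3}\epsilon^{-4/3}$.

### 5.3 Final Result

Here polylog denotes a fixed polynomial in $\log(1/\epsilon)$.

**Theorem 2.** *Let $\epsilon$ be sufficiently small and $1\le\Lambda\le1/\epsilon$. There are a policy class and a family of MDPs, differing only in their transitions, such that:*

- *Assumptions 1–3 hold with $\gamma=1/2$, $G=1$ and $\epsilon_{\rm bias}=1$.*
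- *The quantities $d$, $1/\mu_F$, $1/\Delta$, $\log B$ and $\log(|\mathcal S||\mathcal A|)/\Lambda$ are at most* polylog.
- *Any quantum algorithm whose output satisfies $J^*-\mathbb E[J(\hat\theta)]\le\sqrt{\epsilon_{\rm bias}}+\epsilon$ on every member makes at least $\Lambda^{2/3}\epsilon^{-4/3}/\mathrm{polylog}$ expected queries on some member.*

The proof is in Appendix G. Scaling the rewards gives the same result for any fixed $\epsilon_{\rm bias}\in(0,1]$.

**Corollary 1.** *If Assumption 2 is replaced by gradient domination on $\Theta$, then $\epsilon^{-2}/\mathrm{polylog}$ quantum queries are necessary, even when $d$, $C$, $1/\Delta$, $\log B$ and $\log(|\mathcal S||\mathcal A|)$ are at most* polylog.

*Proof.* Take $\Lambda=1/\epsilon$ in Appendix G and merge all staying actions into one. This leaves $J$ unchanged, so gradient domination persists. Assumptions 1 and 3 and the reduction to Lemma 5 are unaffected, and only $4d+1$ actions remain. ∎

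## 6 Conclusion

For rough policies on polylogarithmically many qubits, the quantum query complexity of the NPG guarantee is $\epsilon^{-4/3}$ up to polylogarithmic factors. The speedup relies on the first inequality in (1) being linear in the optimal occupancy. Gradient domination discards this structure, and with it the speedup.

Two questions remain. One is the exact dependence on $B$ when it is only moderately large. The other is whether the lower bound persists when $\epsilon_{\rm bias}=0$.

## A Proof of Lemma 2

On $\mathcal B_k$ we have $|\log W|\le NG\|\theta-\theta_k\|\le1$. Hence $W\hat g$ and $W\hat F$ have Euclidean and Frobenius norm at most $R=3G^2/(1-\gamma)^2$. They are Lipschitz in $\theta$, with a constant $R'$ polynomial in $B,G,N,1/(1-\gamma)$. The transition probabilities cancel in the likelihood ratio, so their means are within $\delta_N$ of $\nabla J(\theta)$ and $F(\theta)$.

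Take a $\xi/(8R')$-net of $\mathcal B_k$ with at most $(1+16R'/\xi)^d$ points. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), each sample mean at a given net point deviates by more than $\xi/4$ with probability at most $2\exp(-\Omega(n_0\xi^2/R^2))$. Take a union bound over the net.

Passing from the net to all of $\mathcal B_k$ adds error $\xi/4$, and truncation adds $\xi/2$. Finally, raising the eigenvalues is the Frobenius projection onto a convex set that contains $F(\theta)$ for $\theta\in\Theta$. It therefore cannot increase the error. ∎

## B Proof of Lemma 3

The first term of $X_\nu$ has norm at most $2C$.

**Case $\chi=0$.** Here $\|g_k\|>9\xi$, so
$$\frac{\langle g,g_k\rangle}{\|g_k\|}\ge\|g_k\|-\xi\ge\frac{\|g_k\|+\xi}3\ge\frac{\|g\|}3 .$$
Thus $\langle g,X_\nu\rangle\ge(3C-2C)\|g\|\ge\mathcal E$ by (1). This proves (2) and (3).

**Case $\chi=1$.** We have $\beta\langle g,g_k\rangle\ge\beta\|g\|^2-\beta\xi\|g\|$. Since $\beta\xi\le C$,
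$$\langle g,X_\nu\rangle-C\|g\|\ge\beta\|g\|^2-4C\|g\|\ge-4C^2/\beta,$$
which is (2).

Next, $\|F_k^{-1}-F^{-1}\|\le2\xi/\mu_F^2$ and $2G/\mu_F^2\le\beta$. So (1) gives $\mathcal E\le\langle F_k^{-1}g,\psi_\theta(\nu^*)\rangle+\beta\xi\|g\|$. Therefore
$$\mathcal E-\langle g,X_\nu\rangle\le\langle F_k^{-1}g,\psi_\theta(\nu^*)-\psi_\theta(\nu)\rangle-\beta\|g\|^2+2\beta\xi\|g\| .$$
The bound $2\xi\|g\|\le\|g\|^2/2+2\xi^2$ now yields (3). ∎

## C Proof of Lemma 4

By (2), $J$ decreases along a path at rate at most $4C^2/\beta$ while the path is in $\Theta$. Hence no path leaves $\Theta$, and the first claim follows.

Integrating the derivative of $e^t\mathcal E(\phi_h(t))$ gives
$$\mathcal E(\phi_h(t_0))=e^{-t_0}\mathcal E(\theta_k)+(1-e^{-t_0})\,\mathbb E_t\big[(\mathcal E-\langle\nabla J,X_{\nu_h}\rangle)(\phi_h(t))\big],\tag{5}$$
where $t$ has the density used in the algorithm.

Let $m_h=\langle\omega_h,\psi_\theta\rangle$ be the payoff in round $h$. Hoeffding's lemma gives $\log\mathbb E_{\nu_h}e^{\eta m_h}\le\eta\mathbb E_{\nu_h}m_h+\eta^2\|m_h\|_\infty^2/2$. Telescoping $\mathrm{KL}(\nu^*\|\nu_h)$, which starts at most at $\Lambda$, we obtain
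$$\sum_{h<H}\Big(\mathbb E_{\nu^*}m_h-\mathbb E_{\nu_h}m_h-\frac\eta2\|m_h\|_\infty^2\Big)\le\frac\Lambda\eta.\tag{6}$$

Condition on the past and on the point $\theta$ of round $h$, and let $g=\nabla J(\theta)$. By Lemma 1, $\|\mathbb E\tilde g_h-g\|\le\delta_N$ and $\mathbb E\|\tilde g_h\|^2\le2\|g\|^2+2\xi^2$. Also $\|m_h\|_\infty\le2C\chi\|\tilde g_h\|$. So the $h$-th summand in (6) has conditional expectation at least
$$\chi\Big[\langle F_k^{-1}g,\psi_\theta(\nu^*)-\psi_\theta(\nu_h)\rangle-\frac\beta2\|g\|^2\Big]-4C\delta_N-\frac\beta2\xi^2 .$$
By (3), this is at least $\mathcal E-\langle g,X_{\nu_h}\rangle-4C\delta_N-3\beta\xi^2$. Averaging over $h$ and substituting in (5) proves the lemma. ∎

## D Proof of Theorem 1

Let $\ell_0=\log\frac4{(1-\gamma)\epsilon}$, $\beta_0=5C^2(\ell_0+1)/\Delta$ and $K=\lceil\ell_0/t_0\rceil$. Choose $n_0$ from Lemma 2 with $p=(1-\gamma)\epsilon/(4K)$.

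For the analysis, replace any inaccurate model by one built from the exact $\nabla J$ and $F$. Since $0\le J\le1/(1-\gamma)$, this changes $\mathbb E[J(\theta_K)]$ by at most $\epsilon/4$.

**The first bound.** It is the smaller of the two when $\Lambda\le1/\epsilon$, so assume this. Choose
$$\beta=\max\{\beta_0,(\Lambda^2/\epsilon)^{1/3}\},\quad\xi=\min\Big\{\frac1\beta,\sqrt{\frac\epsilon{18\beta}}\Big\},\quad\eta=\frac\beta{8C^2},\quad H=\Big\lceil\frac{6\Lambda}{\eta\epsilon}\Big\rceil .$$
Take $N=\tilde{\mathcal O}(1)$ such that $\delta_N\le\min\{\xi/2,\epsilon/(24C)\}$. Then $K=\tilde{\mathcal O}(1)$ as well.

Since $4C^2Kt_0/\beta<\Delta$, Lemma 4 applies at every iteration by induction. Its error term is at most $\epsilon/2$, so
$$\mathbb E[\mathcal E(\theta_K)]\le\frac{e^{-Kt_0}}{1-\gamma}+\frac\epsilon2\le\frac{3\epsilon}4 .$$
With the $\epsilon/4$ above, this is the required accuracy.

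We have $\beta=\tilde{\mathcal O}(1/\epsilon)$, and hence $\xi^{-2}=\tilde{\mathcal O}(\beta/\epsilon)$. By Lemmas 1 and 2, the expected number of queries is
$$\tilde{\mathcal O}\Big(\frac1{\xi^2}+\frac H\xi\Big)=\tilde{\mathcal O}\Big(\frac\beta\epsilon+\frac{\Lambda}{\beta^{1/2}\epsilon^{3/2}}\Big)=\tilde{\mathcal O}(\Lambda^{2/3}\epsilon^{-4/3}).$$

**The second bound.** Take $\beta=\max\{\beta_0,8C^2/\epsilon\}$, $\xi=1/\beta$, $H=1$, and $N$ as above. The quantum estimate is then never used and can be skipped. Inequality (2) needs only the accuracy of $g_k$, and it keeps the paths in $\Theta$ as before. Together with gradient domination it gives $\mathcal E-\langle\nabla J,X_{\nu_0}\rangle\le\epsilon/2$. So (5) yields the same recursion, at cost $\tilde{\mathcal O}(\xi^{-2})=\tilde{\mathcal O}(\epsilon^{-2})$. ∎

## E Proof of Lemma 5

### E.1 Three facts

We regard states as vector-valued functions of the addresses and of $x\in\{\pm1\}^n$, and expand them in multilinear monomials of $x$. A monomial *touches* a cell if it contains one of that cell's bits.

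Let $\mathsf P_t$ delete the monomials touching more than $3m-3$ cells of $a_t$, and put $\mathsf P_{\ge t}=\mathsf P_t\cdots\mathsf P_T$. Let $\|\cdot\|_t$ be the $L^2$ norm when only the first $t$ constraints in (4) are imposed. Set $\varepsilon=(2^m/m!)^{1/2}$, which is smaller than every inverse power of $T$.

**(F1)** For $t'>t$, deleting monomials according to how many cells of $a_{t'}$ they touch is an orthogonal projection for $\|\cdot\|_t$. This holds because those cells are uniform and independent of the others.

**(F2)** If every monomial of $\varphi$ touches fewer than $3m$ cells of $a_t$, then $\|\varphi\|_t=\|\varphi\|_{t-1}$. Indeed, each monomial of the squared norm misses a cell of $a_t$. Under both laws, any $k-1$ cells of $a_t$ are uniform and independent of the cells outside $a_t$.

**(F3)** Suppose $\varphi$ has degree at most $2T(T-1)$ and depends on the addresses only through $a_1,\dots,a_{t+1}$. For $t'\ge t+2$, the part of $\varphi$ touching at least $m$ cells of $a_{t'}$ has $\|\cdot\|_t$-norm at most $\varepsilon\|\varphi\|_t$.

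To prove (F3), condition on $a_1,\dots,a_{t+1}$ and on the contents of $a_1,\dots,a_t$. The remaining cells are uniform and independent of $a_{t'}$. The coordinates of $a_{t'}$ are independent, and each is uniform on at least $T^2-T$ rows.

For a fixed monomial, the number of touched cells of $a_{t'}$ is thus a sum of independent indicators with total mean at most $2$. It reaches $m$ with probability at most $2^m/m!$. Parseval's identity gives (F3).

### E.2 A truncated evolution

Defer all measurements, and divide the queries into $T-1$ phases of $T$ steps. Write $U$ for the current step, which is a query followed by a fixed unitary. Let $\varphi_{1,0}$ be the initial state, and set
$$\varphi_{t,i}=U\varphi_{t,i-1},\qquad\varphi_{t+1,0}=\mathsf P_t\varphi_{t,T}.$$
The function $\varphi_{t,i}$ depends on the addresses only through $a_1,\dots,a_{t-1}$. By (F1), (F2) and induction, $\|\varphi_{t,i}\|_{t-1}\le1$. We claim that
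$$\|(1-\mathsf P_{t'})\varphi_{t,i}\|_{t-1}\le2\varepsilon\qquad(t'\ge t).\tag{7}$$

For $t'>t$ this follows from (F3). For $t'=t$, split $\varphi_{t,0}=\varphi'+\varphi''$, where $\varphi''$ collects the monomials touching at least $m$ cells of $a_t$. If $t=1$ then $\varphi''=0$. Otherwise (F2) and (F3) give $\|\varphi''\|_{t-1}=\|\varphi''\|_{t-2}\le\varepsilon$.

To handle $\varphi'$, write each step as $U=U^\circ+E$, where $U^\circ$ uses the table with the cells of $a_t$ reset to ones. Then $U^\circ$ is unitary and does not involve those cells. The operator $E$ has degree at most two and norm at most $1/T$.

Expand the product of the steps in time order, and stop expanding once $m$ factors $E$ have appeared. The terms with $m$ such factors have total operator norm at most $\binom Tm T^{-m}\le1/m!$. Every other term maps $\varphi'$ to monomials touching at most $(m-1)+2(m-1)$ cells of $a_t$. With (F1), this proves (7).

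### E.3 Comparison with the algorithm

Consider the one-step error $U\mathsf P_{\ge t}\varphi_{t,i-1}-\mathsf P_{\ge t}\varphi_{t,i}$. Its monomials touch at most $3m-1$ cells of each of $a_t,\dots,a_T$. By (F2), its $\|\cdot\|_T$-norm equals its $\|\cdot\|_{t-1}$-norm. By (7), the latter is at most
$$\|(1-\mathsf P_{\ge t})\varphi_{t,i-1}\|_{t-1}+\|(1-\mathsf P_{\ge t})\varphi_{t,i}\|_{t-1}\le4T\varepsilon .$$
No error arises between phases, because $\mathsf P_{\ge t}\varphi_{t,T}=\mathsf P_{\ge t+1}\varphi_{t+1,0}$. Hence the true final state is within $4T^3\varepsilon$ of $\mathsf P_T\varphi_{T,0}$ in $\|\cdot\|_T$.

Let $\mathsf O$ project the output register onto $a_T$. By (F2) and (F1),
$$\|\mathsf O\mathsf P_T\varphi_{T,0}\|_T=\|\mathsf P_T\mathsf O\varphi_{T,0}\|_{T-2}\le\|\mathsf O\varphi_{T,0}\|_{T-2}\le(T^2-T)^{-k/2}.$$
The last step holds because, with only $T-2$ constraints, $a_T$ is uniform on at least $(T^2-T)^k$ values given $x,a_1,\dots,a_{T-1}$. ∎

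## F Proof of Lemma 6

### F.1 Construction

**Checking a token.** Read $v\in\{\pm1\}^D$ as an address $a$ together with claimed contents $c$. If $\prod c=\operatorname{enc}(t,a')$, let $e_t(v)$ be the Hamming distance between $c$ and $x[a]$, and let $S(v)=(a',x[a'])$. In all remaining cases put $e_t(v)=1$ and $S(v)=0$. Add a symbol $u_0$ with $S(u_0)=(a_1,x[a_1])$.

Both $e_t(v)\in[0,D]$ and $S(v)\in[-1,1]^D$ are affine in $x$. For good $x$,
$$e_t(u_t)=0,\qquad e_t(v)\ge1\ \ (v\ne u_t),\qquad S(u_{t-1})=u_t.$$

**One register.** Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'\le2$. Let $\Sigma(y)=\int_{-\infty}^y\sigma(y'-1)\,dy'$. For $w\in[-1,1]^D$ define
$$\varrho(w)=10(\|w\|_1-D+1),\qquad\sigma_i(w)=\sigma(\varrho(w)-i),$$
$$V_t(w)=\Sigma(\varrho)-\Sigma(\varrho-4)-2e_t(\operatorname{sgn}w)\Sigma(\varrho),\qquad R_v(w)=\Big(1-\frac1{10D}\Big)\langle w,v\rangle-\frac{\|w\|^2}2 .$$
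Thus $V_t$ rewards the corner $u_t$ and penalizes the other corners, while $R_v$ pulls $w$ towards $v$.

**The recursion.** Each level $j=1,\dots,m$ has two registers, and level $m+1$ has one register $w_*$. Put $\Gamma=10^4D^2$ and $W_j=\Gamma^{j-m-1}$. A small $\zeta>0$ is fixed below.

The function $f_j^t(v,o)$ is meant to take the token $v=u_t$ and pull a register $o$ of the next level towards $u_{t+2^j}$. Start from $f_0^t(v,o)=\zeta W_1R_{S(v)}(o)$ and $g_0^t=0$. With $w,w'$ the registers of level $j$, $t'=t+2^{j-1}$ and $t''=t+2^j$, let
$$\begin{aligned}
f_j^t(v,o)={}&W_j[V_{t'}(w)+V_{t''}(w')]+(1-\sigma_3(w))\,f_{j-1}^t(v,w)\\
&+\sigma_3(w)(1-\sigma_3(w'))\,f_{j-1}^{t'}(\operatorname{sgn}w,w')+\sigma_3(w)\sigma_3(w')\,\zeta W_{j+1}R_{\operatorname{sgn}w'}(o),\\[2pt]
g_j^t={}&W_j[R_{u_{t'}}(w)+R_{u_{t''}}(w')]+(1-\sigma_2(w))\,g_{j-1}^t+\sigma_4(w)(1-\sigma_2(w'))\,g_{j-1}^{t'} .
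\end{aligned}$$
At the top, let
$$f=V_T(w_*)-2+(1-\sigma_3(w_*))f_m^0(u_0,w_*),\qquad g=R_{u_T}(w_*)+(1-\sigma_2(w_*))g_m^0 .$$
The coordinates of $\mathbb R^d$ are the scaled registers $W_jw$, with $w_*$ last. Gradients of $f$ and $g$ are taken in these coordinates.

**Size and regularity.** The functions $f$ and $g$ are affine in $x$ and $u$ respectively. They are smooth, because $\varrho$ and sgn matter only where $\varrho\ge1$, and there every entry of the register has modulus at least $1/10$.

Write $f=f^\circ+\zeta f^1$, where neither part depends on $\zeta$. In each recursion the switching weights are nonnegative and sum to at most one. Since $|V_t|\le18D$ and $|R_v|\le2D$, induction gives
$$|f_j^{\circ,t}|\le40DW_j,\qquad|f_j^{1,t}|\le2DW_{j+1},\qquad|g_j^t|\le5DW_j.\tag{8}$$
It follows that the partial derivatives of these three functions in a level-$j$ register are at most $D^{\mathcal O(1)}W_j$. Higher levels combine them with total weight at most one. So $f^\circ,f^1,g$ have gradients bounded by some $L_0=m^{\mathcal O(1)}$, and we take $L_0\ge\Gamma$. Fix $\zeta=1/(2L_0^2)$.

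Now let $x$ be good. We have $|f_m^0|\le1$ and $V_T\le4$. Also $V_T\le0$ unless $\operatorname{sgn}w_*=u_T$. This gives property 3.

### F.2 Alignment

Fix a point of the cube. At each level, at most one recursive call of $g$ has positive weight. Follow these calls from the top, and call the levels reached *active*.

Wherever $g$ gives a call positive weight, $f$ gives the corresponding call weight one. Hence each active register has a *label* $t$, shared by its terms $V_t$ and $R_{u_t}$. The gradient of $g$ vanishes on all other registers.

For an active register $w$ with label $t$ and $v=\operatorname{sgn}w$, the blocks of $\nabla f^\circ$ and $\nabla g$ are
$$10(V'+a)\,v\qquad\text{and}\qquad p\,(\nabla R_{u_t}(w)+a'v).\tag{9}$$
Here $V'$ is the derivative of $V_t$ in $\varrho$, and $p\in(0,1]$ is the product of the weights of $g$ above this level. The scalars $a$ and $a'$ come from differentiating the switches. By (8), $|a|\le1/2$ and $|a'|\le1/(20D)$. Also $a=0$ unless $3\le\varrho\le4$.

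The first block vanishes if $\varrho\le1$. For $\varrho>1$ there are two cases.

- **$v\ne u_t$.** Then $\langle v,\nabla R_{u_t}\rangle\le(D-2)-(D-1)=-1$ and $V'\le-\sigma(\varrho-1)$. The two blocks have nonnegative inner product, which is at least $p$ if $\varrho\ge2$.
- **$v=u_t$.** Then $\langle v,\nabla R_{u_t}\rangle=(9-\varrho)/10$ and $V'=\sigma(\varrho-1)-\sigma(\varrho-5)\ge0$. The first block vanishes for $\varrho\ge6$. So the inner product is again nonnegative, and it is at least $p$ if $2\le\varrho\le5$.

Call an active register *empty* if $\varrho<2$, *full* if $v=u_t$ and $\varrho>5$, and *busy* otherwise. We distinguish three situations.

**Some register is busy.** At the highest level containing one, $p=1$. Hence $\langle\nabla f,\nabla g\rangle\ge1-\zeta L_0^2=1/2$.

**No register is busy and $w_*$ is empty.** All active switches are locally constant, with values $0$ or $1$. Each call is made on behalf of an empty register and receives the correct input token. The calls end at level $0$ or at a level with two full registers.

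In both cases, locally $f^1=W_jR_{u_t}(o)$ for an empty active register $o$ of some level $j$ and label $t$. In the block of $o$, both $\nabla f^1$ and $\nabla g$ equal $\nabla R_{u_t}(o)$. This vector has $\ell_1$-norm at least $(9-\varrho(o))/10\ge0.7$. Therefore $\langle\nabla f,\nabla g\rangle\ge\zeta/(3D)$.

**$w_*$ is full.** Then $f^1$ vanishes locally, so $\langle\nabla f,\nabla g\rangle\ge0$. Moreover $f\ge\Sigma(5)-2\ge1$.

### F.3 Extension to $\mathbb R^d$

Choose $L=m^{\mathcal O(1)}$ larger than $100$, $4d$, $3D/\zeta$ and the preceding bounds on $f$, $g$ and their gradients. Put $w_0=1-1/(20D)$ and $\alpha=L^{-8}$. By (9), for every register entry with $|w_l|\ge w_0$,
$$w_l\,\partial_lg\le0.\tag{10}$$

Extend $f$ and $g$ by passing each register entry through a fixed smooth, odd, nondecreasing, $1$-Lipschitz map into $[-1,1]$ that is the identity on $[-w_0-\alpha,w_0+\alpha]$. Define
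$$M=4L\sum_j\ \sum_{\text{entries }w_l\text{ of level }j}W_j\int_0^{|w_l|}\sigma\Big(\frac{y-w_0}\alpha\Big)dy .$$
Then $\|\nabla M\|\le4L\sqrt d\le L^2$. If some $|w_l|\ge w_0+\alpha$, then $\|\nabla M\|\ge4L$ and the point is outer.

Otherwise $f$ and $g$ are unchanged nearby, $M\le4Ld\alpha\le L^{-6}$, and (10) gives $\langle\nabla M,\nabla g\rangle\le0$. With Section F.2, the point is inner.

Finally, each level increases the bound on second derivatives in the registers by at most a factor $L^{\mathcal O(1)}$. The scaling costs a further $W_1^{-2}=L^{\mathcal O(m)}$. ∎

## G Proof of Theorem 2

### G.1 Encoding strings as biases

Let $\mathcal Z$ be a multiset in $\{\pm1\}^n$ whose coordinates are unbiased and at least $3$-wise independent. For $x\in\{\pm1\}^n$ and $0<c\le1$, put
$$\phi_x(z)=\frac{1+c\langle x,z\rangle/\sqrt n}{\sqrt{|\mathcal Z|(1+c^2)}},\qquad p_x=\phi_x^2 .$$
Expanding the square shows that $p_x$ is a distribution with mean $\delta x$, where $\delta=2c/((1+c^2)\sqrt n)$.

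**The table.** Take $c=1/m$ and a $2m$-wise independent $\mathcal Z$. Such a multiset exists with size $n^{\mathcal O(m)}$ (Alon et al., 1986). For uniform $z$, the variable $Y=\langle x,z\rangle/\sqrt n$ has $\mathbb EY^{2m}\le(2m)^m$. Since $\phi_x$ is negative only where $cY<-1$,
$$\|\sqrt{p_x}-\phi_x\|^2\le4\,\mathbb E(cY)^{2m}\le4(2/m)^m.\tag{11}$$

**The tokens.** Pad $u$ and cut it into $\lceil\Lambda\rceil$ blocks of length $n'=\lceil TD/\Lambda\rceil$. Encode the blocks independently, with $c=1$ and $3$-wise independent multisets. After discarding the padding coordinates, we get a distribution $\pi_u^*$ on a multiset $\mathcal Y$ in $\{\pm1\}^{TD}$, with $\log|\mathcal Y|=\mathcal O(\Lambda m)$. Its mean is $\lambda u$, where $\lambda=n'^{-1/2}\ge\delta$.

### G.2 The MDP and the policy class

There is one MDP for each good table $x$, and $\gamma=1/2$. The states are the initial state $s_0$ and the elements of $\mathcal Z$.

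- At $s_0$, the *staying* actions are the elements of $\mathcal Y$ and one filler action. They give reward $1$ and remain at $s_0$.
- At $s_0$, the *leaving* actions $(i,j)\in\{1,\dots,d\}\times\{0,1,2,3\}$ give reward $0$ and move to $z\sim p_x$.
- At $z$, the actions $+$ and $-$ give rewards $1$ and $0$, and return to $s_0$.

Splitting $-$ into equally likely copies gives all states the same action set.

Put $b=\lambda/L^3$, and let $\kappa=L^{-c_0}$ for a large absolute constant $c_0$. The exponents in $L^{\mathcal O(1)}$ below do not depend on $c_0$. Let $\bar M=\operatorname{cap}(bM)/b$, where cap is a fixed smooth, nondecreasing, $1$-Lipschitz function that is the identity on $[0,3]$ and constant on $[4,\infty)$. Define
$$\Phi_z=f_z-(1-\delta)f_{\mathbf 0}-\delta L^5\bar M-\Sigma(\bar M),\qquad\Psi_y=g_y-(1-\lambda)g_{\mathbf 0}-\lambda\bar M-\Sigma(\bar M).$$
These functions and their gradients are always evaluated at $\theta/b$. The policy class, which does not depend on $x$, is
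$$\pi_\theta(\pm|z)=\frac{1\pm\kappa b\Phi_z}2,\qquad\pi_\theta(y|s_0)=\frac{e^{\kappa b\Psi_y}}{4|\mathcal Y|},\qquad\pi_\theta((i,j)|s_0)=\frac{1+\sqrt{5d\kappa}\cos(\theta_i+j\pi/2)}{8d}.$$
The leaving actions have total probability $1/2$, and the filler action takes what remains. We set $\theta_0=0$.

By affinity, the means of $\Phi_z$ under $p_x$ and of $\Psi_y$ under $\pi^*_u$ are
$$\Phi=\delta(f_x-L^5\bar M)-\Sigma(\bar M),\qquad\Psi=\lambda(g_u-\bar M)-\Sigma(\bar M).$$
The Bellman equation is $J=\frac12(1+\frac J2)+\frac12(\frac{1+\kappa b\Phi}4+\frac J4)$. Hence
$$J(\theta)=1+\kappa b\Phi/5,\qquad J^*=2 .$$
The policy that plays $\pi_u^*$ at $s_0$ and $+$ elsewhere is optimal, and it never leaves $s_0$.

### G.3 Verifying the assumptions

**Assumption 1.** The quantities $b\Phi_z$, $b\Psi_y$, $\nabla\Phi_z$ and $\nabla\Psi_y$ are bounded by $L^{\mathcal O(1)}$. So all probabilities are positive, and that of the filler action is close to $1/4$. The leaving actions have scores of norm $\mathcal O(\sqrt{d\kappa})$. All other scores have norm at most $\kappa L^{\mathcal O(1)}$. Thus $G=1$ and $B\le L^{\mathcal O(m)}/b$.

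**Assumption 3.** Under every $\pi_\theta$, the state $s_0$ has occupancy $4/5$. The leaving actions contribute to $F$ a diagonal matrix with entries
$$\frac\kappa2\sum_{j=0}^3\frac{\sin^2(\theta_i+j\pi/2)}{1+\sqrt{5d\kappa}\cos(\theta_i+j\pi/2)}=\kappa(1+\mathcal O(d\kappa)).$$
Therefore $F=\kappa(I+E)$ with $\|E\|\le\kappa L^{\mathcal O(1)}$, and we may take $\mu_F=\kappa/2$.

**Assumption 2.** Take $\Delta=\kappa/10$. At $\theta_0$ we have $b\Phi\ge-1$. Where $bM\ge3$, the bound $\Sigma(\bar M)\ge\bar M-2$ gives $b\Phi\le-2$. Hence $bM<3$ and $\bar M=M$ on $\Theta$.

Put $q=\sigma(M-1)$ and $Z=(\delta+q)(\lambda+q)$. On $\Theta$,
$$\nabla\Phi=\delta\nabla f_x-(\delta L^5+q)\nabla M,\qquad\nabla\Psi=\lambda\nabla g_u-(\lambda+q)\nabla M .$$
We claim that on $\Theta$
$$\langle\nabla\Phi,\nabla\Psi\rangle+b\Phi\ge Z/(4L^3).\tag{12}$$

At an inner point, $q=\Sigma(M)=0$ and $L^5M\le1/2$. The left side of (12), divided by $\delta\lambda$, is then at least
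$$\langle\nabla f_x,\nabla g_u\rangle-L\|\nabla M\|+L^5\|\nabla M\|^2+\frac{f_x-1/2}{L^3}\ \ge\ \langle\nabla f_x,\nabla g_u\rangle+\frac{f_x-3/4}{L^3}.$$
By Lemma 6, this is at least $1/(4L^3)$ both when $f_x\ge1$ and when $-L\le f_x<1$.

At an outer point, $\|\nabla f_x\|$ and $\|\nabla g_u\|$ are at most $\|\nabla M\|/4$. This gives
$$\langle\nabla\Phi,\nabla\Psi\rangle\ge7L^2(\delta L^5+q)(\lambda+q).$$
Moreover $\Sigma(M)\le qM$. We also have $bM\le3(\lambda+q)$, since either $M\le2$ or $q=1$. Hence $-b\Phi\le4(\delta L^5+q)(\lambda+q)$, and (12) follows.

For a staying action $y\in\mathcal Y$, we have $A^{\pi_\theta}(s_0,y)/(1-\gamma)=2-J(\theta)$ and $\psi_\theta(s_0,y)=\kappa\nabla\Psi_y$. The residual in Assumption 2 is therefore $1-\kappa X_y/5$, where
$$X_y=b\Phi+\langle(I+E)^{-1}\nabla\Phi,\nabla\Psi_y\rangle .$$
Both $b|\Phi|$ and $\|\nabla\Phi\|$ are at most $L^{\mathcal O(1)}(\delta+q)$, and $\|\nabla\Psi\|\le L^{\mathcal O(1)}(\lambda+q)$. Using (12) and $\delta\le\lambda$, we get
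$$\mathbb E_{\pi_u^*}X_y\ge\frac Z{4L^3}-\kappa L^{\mathcal O(1)}Z,\qquad X_y^2\le L^{\mathcal O(1)}Z .$$
For large enough $c_0$, it follows that
$$\mathbb E_{\pi_u^*}(1-\kappa X_y/5)^2\le1-\frac{\kappa\delta\lambda}{40L^3}.\tag{13}$$
So Assumption 2 holds with $\epsilon_{\rm bias}=1$.

### G.4 Counting queries

Identify $|0\rangle$ with $|s_0\rangle$. On leaving actions, let $\mathcal U_P$ apply the reflection $I-vv^\dagger$ with $v=|s_0\rangle-|\sqrt{p_x}\rangle$. On all other state-action pairs, let it act as the identity. This is a valid, self-inverse transition oracle, and nothing else available to the algorithm depends on $x$.

Let $O_x$ be its controlled version, with $\phi_x$ in place of $\sqrt{p_x}$. The entries of $O_x$ have degree at most two. Changing the cells of one address moves $\phi_x$ by at most $2c\sqrt{k\ell/n}=2c/T$. It therefore moves $O_x$ by at most $4\sqrt2\,c/T\le1/T$, and Lemma 5 applies. By (11), using $O_x$ in place of the true oracle changes the outcome of $T^2$ queries by $o(1)$.

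Put $\epsilon_0=\kappa b\delta/5$. Since $\mathcal E=-\kappa b\Phi/5\ge-\epsilon_0f_x$, property 3 of Lemma 6 gives $\mathcal E\ge-3\epsilon_0$ everywhere. It also gives $\mathcal E\ge\epsilon_0$ unless the parameter displays $u_T$.

So an algorithm with $\mathbb E[\mathcal E(\hat\theta)]\le\epsilon_0/2$ reveals $a_T$ with probability at least $1/8$ on every good table. Let $Q$ be its worst-case expected number of queries. Stopping it after $16Q$ queries leaves success probability at least $1/16$. Lemma 5 then forces $16Q>T(T-1)$.

Finally, $\epsilon_0\ge\min\{T^{-1},\Lambda^{1/2}T^{-3/2}\}/\log^{c_1}T$ for an absolute constant $c_1$. Let $T$ be the largest power of two not exceeding
$$(\Lambda/\epsilon^2)^{1/3}\big/\log^{c_1+1}(1/\epsilon).$$
Since $\Lambda\le1/\epsilon$, this choice gives $\epsilon_0\ge2\epsilon$. Therefore $Q\ge\Lambda^{2/3}\epsilon^{-4/3}/\mathrm{polylog}$. The stated bounds on the other parameters follow from $m=\Theta(\log(1/\epsilon))$. ∎

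**Remark (ties are inessential).** Replace $s_0$ by $T^{\mathcal O(1)}$ copies, one of which is drawn uniformly at each visit. Assign one action of $\mathcal Y$ to each copy, so that these actions average to within $T^{-10}$ of $\lambda u$ in every coordinate. Independent draws from $\pi_u^*$ achieve this, by Hoeffding's inequality.

Let every other staying action lead, with a tiny probability, to an absorbing state of reward zero. The optimal occupancy is then unique. The proof of (13) used only the mean of $y$, and it has uniform slack on $\{bM<3\}$. Hence the assumptions and the query bound survive a small enough perturbation.
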